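# Unbounded likelihood and a sharp oversampling threshold for the generalized logistic diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global maximization of the likelihood of the diffusion $dX_t=(\alpha-\beta X_t^\gamma)X_t\,dt+\sqrt\sigma X_t\,dW_t$ when the exponent $\gamma$ is not bounded in advance. For every observational time $T$, the continuous-time likelihood is almost surely unbounded, so the maximum likelihood estimator does not exist. As $\gamma\to\infty$, the likelihood ratio statistic tends in law to $\pi^2/(4K^2)$, where $K$ has Kolmogorov's distribution. For fixed $T$, the Euler approximate estimator from $n$ observations exists with probability tending to one. Its exponent satisfies $\log\hat\gamma/\log n\Rightarrow\mathrm{Uniform}(0,1/2)$, and the maximal log-likelihood has an explicit Gumbel limit. In the ergodic case this estimator is consistent if and only if $(\kappa T-\log\log n)/\sqrt T\to+\infty$, where $\kappa=\gamma(2\alpha-\sigma)/8$. The transition has a Gaussian profile.

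**Key words.** parameter estimation, diffusion processes, discrete observation, unbounded likelihood, local time

## 1 Introduction

Let $X=(X_t,t\ge0)$ be the generalized logistic diffusion, that is, the positive solution of

$$dX_t=(\alpha-\beta X_t^\gamma)X_t\,dt+\sqrt\sigma\,X_t\,dW_t,\qquad X_0=x_0>0.\tag{1}$$

The drift parameter $\vartheta=(\alpha,\beta,\gamma)$ ranges over $\Theta=\mathbb R\times(0,\infty)^2$, and $\sigma>0$. The model is also called the Richards or theta-logistic model. Huzak [10, Example 5.1] uses it to illustrate his theory of the approximate maximum likelihood estimator (AMLE) for drifts that are nonlinear in their parameters.

That theory compares the AMLE, computed from observations with mesh $\delta$, with the maximum likelihood estimator (MLE) computed from the whole path on $[0,T]$. Their distance is $O_{\mathbb P}(\sqrt\delta)$ [10], and the normalized difference has a mixed normal limit [14, 11]. For fixed $T$, existence of the MLE is a hypothesis, called (H4a) in [10]. In the ergodic case the parameter set is taken relatively compact. Nothing in (1) supplies an upper bound for $\gamma$, however. We ask what the two estimators do without one.

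We prove the following.

1. The MLE almost surely does not exist. The log-likelihood maximized over $\gamma\le\bar\gamma$ is asymptotic to $\log\log\bar\gamma$.
2. For large $\gamma$ the profile log-likelihood is close to a stationary process in $\log\gamma$. We find its marginal law and its extreme value law exactly.
3. For fixed $T$ the AMLE of $\gamma$ behaves like $n^{U/2}$ with $U$ uniform on $(0,1)$, whatever the true parameter.
4. When $T\to\infty$, compactness can be dropped from the ergodic theory of [10] precisely when $n$ stays below an explicit, doubly exponential threshold.

Multimodal likelihoods in discrete-time versions of the model were documented by Polansky et al. [18]. Baltazar-Larios et al. [2] study roots of the likelihood equations in the submodel with known carrying capacity. We know of no earlier result on the global maximum in (1).

The nearest phenomenon is Hartigan's divergence of the likelihood ratio in normal mixtures [9, 5, 13], whose limit theory is of Darling–Erdős type [7]. There the true parameter is not identifiable, and the approximating process is Gaussian. Here the divergence also occurs at identifiable parameters with positive definite information, and it occurs for a single finite record. Its source is the shape of the path near its maximum: at some very small scales, the path looks as if it had been repelled by a steep wall. The approximating process is a ratio of quadratic functionals of Brownian motion.

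The main difficulty is Theorem 6.1, which describes this process. Its proof uses the Sturm–Liouville method of Pitman and Yor [17] with the Morse potential, whose link with exponential functionals is reviewed in [15]. Other appearances of theta-function laws for Brownian motion are surveyed in [4]. We count high peaks by their area, following an idea of Berman [3] and Aldous [1]. The role of the maximum in exponential transforms of integrated processes appears in [16].

Sections 2 and 3 fix the notation and the estimators. Section 4 states the results, and Section 5 gives examples. The theorems are proved in Section 6 and the lemmas in the Appendix.

## 2 Notations

We write $C,c$ for positive constants that may change from line to line, $x_+=\max(x,0)$, and $\Rightarrow$ for convergence in law. The standard normal distribution function is $\Phi$, and $\psi=\Gamma'/\Gamma$. Sums over odd $k$ run over $k=1,3,5,\dots$ We put

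$$c_*=\frac4\pi\sqrt{\psi'(2)}=\frac4\pi\sqrt{\frac{\pi^2}6-1}.$$

The variables $\xi,\xi',U$ are independent. The first two have the Gumbel distribution function $\exp(-e^{-x})$, and $U$ is uniform on $(0,1)$. The maximum modulus $K$ of a standard Brownian bridge has Kolmogorov's distribution

$$\mathbb P(K\le x)=\frac{\sqrt{2\pi}}x\sum_{k\text{ odd}}e^{-k^2\pi^2/(8x^2)}.$$

Two elementary bounds will make estimates uniform. First, for $f\in C^1[x,y]$,

$$\sup_{[x,y]}|f|\le|f(x)|+\int_x^y|f'|.\tag{2}$$

Second, if $f(g)=g^2\int_0^\infty e^{-gx}m(dx)$ for a positive measure $m$, then

$$f(2G)/4\le f(g)\le4f(G),\qquad G\le g\le2G.\tag{3}$$

## 3 Estimation method

Let $\delta=T/n$, $t_i=i\delta$ and $\Delta_iX=X_{t_{i+1}}-X_{t_i}$. For model (1), the criteria of [10] are

$$\ell_T(\vartheta)=\int_0^T(\alpha-\beta X_t^\gamma)\frac{dX_t}{X_t}-\frac12\int_0^T(\alpha-\beta X_t^\gamma)^2dt,$$

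$$\ell_{n,T}(\vartheta)=\sum_{i=0}^{n-1}(\alpha-\beta X_{t_i}^\gamma)\frac{\Delta_iX}{X_{t_i}}-\frac\delta2\sum_{i=0}^{n-1}(\alpha-\beta X_{t_i}^\gamma)^2.$$

An MLE is a global maximizer of $\ell_T$ on $\Theta$. An AMLE $\hat\vartheta_{n,T}=(\hat\alpha_{n,T},\hat\beta_{n,T},\hat\gamma_{n,T})$ is a global maximizer of $\ell_{n,T}$ on $\Theta$. Neither requires knowledge of $\sigma$. Our results hold for any measurable choice of maximizer.

The profile log-likelihood, measured from the best model with $\beta=0$, is

$$\Lambda_T(\gamma)=\frac1\sigma\Big(\sup_{\alpha\in\mathbb R,\ \beta>0}\ell_T(\alpha,\beta,\gamma)-\max_\alpha\ell_T(\alpha,0,\gamma)\Big).$$

We define $\Lambda_{n,T}$ from $\ell_{n,T}$ in the same way.

Put $Y=\sigma^{-1/2}\log X$ and

$$a=(\alpha-\sigma/2)/\sqrt\sigma,\qquad b=\beta/\sqrt\sigma,\qquad g=\gamma\sqrt\sigma.$$

True values carry the subscript $0$. Then $dY=\mu(Y)dt+dW$ with $\mu(y)=a_0-b_0e^{g_0y}$. Write $Y_i=Y_{t_i}$ and

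$$D_i=\frac{e^{\sqrt\sigma\Delta_iY}-1}{\sqrt\sigma}-\frac{\sqrt\sigma\,\delta}2=\Delta_iY+\int_{t_i}^{t_{i+1}}\Big(\frac{X_t}{X_{t_i}}-1\Big)\Big(dY_t+\frac{\sqrt\sigma}2dt\Big).\tag{4}$$

Up to a term free of $\vartheta$,

$$\ell_{n,T}/\sigma=\sum(a-be^{gY_i})D_i-\frac\delta2\sum(a-be^{gY_i})^2.$$

Let $M=\max_{[0,T]}Y$ and $w_i=e^{g(Y_i-M)}$, and define

$$S(g)=-\sum w_iD_i,\qquad J(g)=\delta\sum w_i,$$

$$u(g)=\frac{S(g)}{\sqrt{J(2g)}},\qquad q(g)=\frac{J(g)}{\sqrt{TJ(2g)}},\qquad\zeta=\frac{\sum D_i}{\sqrt T}.$$

We include continuous observation as the case $\delta=0$, replacing sums by integrals against $dY$ and $dt$. In that case Itô's formula gives

$$2gS(g)=g^2J(g)-2e^{g(Y_T-M)}+2e^{g(Y_0-M)}.\tag{5}$$

Write $\Lambda(g)$ for either profile at $\gamma=g/\sqrt\sigma$. Maximizing a quadratic function gives

$$\Lambda(g)=\frac{(u+q\zeta)_+^2}{2(1-q^2)}.\tag{6}$$

When $\Lambda(g)>0$, the maximum is attained at

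$$a=\frac1{\sqrt T}\Big(\zeta+\frac{q(u+q\zeta)}{1-q^2}\Big),\qquad be^{gM}=\frac{u+q\zeta}{(1-q^2)\sqrt{J(2g)}}.\tag{7}$$

Since $\log J$ is convex, $q$ is nonincreasing. Also, $\Lambda$ is unchanged if the regressor $e^{gy}$ is replaced by $f_g(y)=(e^{gy}-1)/g$. Setting $f_0(y)=y$ therefore extends $\Lambda$ continuously to $g=0$.

## 4 Main results

### 4.1 *Fixed maximal observational time case*

Let $T>0$ be fixed, and let $\alpha_0\in\mathbb R$, $\beta_0\ge0$ and $\gamma_0>0$ be arbitrary.

**Theorem 4.1.**

(i) *Almost surely,*
$$\lim_{\bar\gamma\to\infty}\frac{\sup_{\gamma\le\bar\gamma}\Lambda_T(\gamma)}{\log\log\bar\gamma}=1.$$
*In particular, almost surely $\sup_\Theta\ell_T=+\infty$ and no MLE exists.*

(ii) *As $\gamma\to\infty$, $\ 2\Lambda_T(\gamma)\Rightarrow\pi^2/(4K^2)$.*

(iii) *As $\bar\gamma\to\infty$, a maximizer $\hat\gamma$ of $\Lambda_T$ on $(0,\bar\gamma]$ exists with probability tending to one, and*
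$$\Big(\Lambda_T(\hat\gamma)-\log\log\bar\gamma-\log\log\log\bar\gamma-\log c_*,\ \ \frac{\log\hat\gamma}{\log\bar\gamma}\Big)\Rightarrow(\xi,U).$$

**Theorem 4.2.** *As $n\to\infty$, an AMLE exists with probability tending to one, and*

$$\Big(\Lambda_{n,T}(\hat\gamma_{n,T})-\log\log n-\log\log\log n-\log\frac{c_*}2,\ \ \frac{2\log\hat\gamma_{n,T}}{\log n}\Big)\Rightarrow(\xi,U).$$

*Moreover, in probability,*

$$\hat\alpha_{n,T}\to\frac1T\log\frac{X_T}{x_0}+\frac\sigma2,\qquad\hat\beta_{n,T}^{-1/\hat\gamma_{n,T}}\to\max_{t\le T}X_t.$$

Thus the fitted model is asymptotically exponential growth with a wall at the largest value of the path.

**Remark 4.3.** Restricting $\alpha$ does not restore the MLE. For fixed $\alpha$, the gain over $\beta=0$ is $\frac12(u+a\sqrt Tq)_+^2$ in place of (6), and the proof of Theorem 4.1(i) shows that this is unbounded too. Hence (H4a) of [10] also fails almost surely on the ergodic region $(\sigma/2,\infty)\times(0,\infty)^2$. This does not contradict [10], whose Example 5.1 uses a relatively compact set.

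### 4.2 *Ergodic diffusions case*

Now let $\alpha_0>\sigma/2$, $\beta_0>0$ and $\gamma_0>0$. Put

$$\kappa=\frac{\gamma_0(2\alpha_0-\sigma)}8,\qquad s_0^2=\frac{\gamma_0(2\alpha_0-\sigma+\gamma_0\sigma)}{16},\qquad p_{n,T}=\Phi\Big(\frac{\kappa T-\log\log n}{s_0\sqrt T}\Big).$$

**Theorem 4.4.** *Let $T\to\infty$ and $T/n\to0$. For every initial value $x_0>0$ the following hold.*

(i) *An AMLE exists with probability tending to one, and*
$$\frac{\sup_\gamma\Lambda_{n,T}(\gamma)}{\max(\kappa T,\log\log n)}\to1\quad\text{in probability.}$$

(ii) *For all $\epsilon>0$ and $\bar\gamma>\gamma_0$,*
$$\mathbb P(|\hat\vartheta_{n,T}-\vartheta_0|<\epsilon)=p_{n,T}+o(1),\qquad\mathbb P(\hat\gamma_{n,T}>\bar\gamma)=1-p_{n,T}+o(1).$$

*In particular, the AMLE is consistent if and only if $(\kappa T-\log\log n)/\sqrt T\to+\infty$.*

**Remark 4.5.** A consistent AMLE maximizes $\ell_{n,T}$ over any given relatively compact neighbourhood of $\vartheta_0$, with probability tending to one. Below the threshold, the rate and efficiency statements of [10, Theorem 4.6] therefore extend to the unrestricted estimator.

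## 5 Examples

**Example 5.1.** *Testing for density dependence.* Consider the test of $\beta=0$ that rejects for large $\sup_\gamma\Lambda_{n,T}(\gamma)$, with $T$ fixed. Theorem 4.2 gives its asymptotic critical values. The same limit holds under every alternative, so the limiting power equals the level.

**Example 5.2.** *Penalized likelihood.* The function $\Lambda_T(\gamma)-r\log\log(e+\gamma)$ is almost surely bounded above if $r>1$, by Theorem 4.1(i). It is almost surely unbounded if $r\le1$, by Theorem 4.1(iii).

**Example 5.3.** *Logistic model.* For $\vartheta_0=(1,1,1)$ and $\sigma=0.4$ we have $\kappa=1/5$ and $s_0^2=1/8$. With $n=\lfloor\exp(e^{T/5})\rfloor$, the AMLE is near the truth with limiting probability $1/2$. Every scheme with $T/n\to0$ and $n\le e^{CT}$ is consistent. So for a long record the discretization itself regularizes the problem at all realistic sample sizes, although the likelihood being approximated is unbounded.

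## 6 Proofs

We first study the limiting process. Let $B$ be a four-dimensional Brownian motion started at $0$, and put

$$A(g)=g^2\int_0^\infty e^{-gx}|B_x|^2dx,\qquad Z(t)=\frac{A(e^t)^2}{2A(2e^t)},\qquad H(v,t)=\frac v2A(e^t)-\frac{v^2}8A(2e^t).\tag{8}$$

By scaling, $t\mapsto A(e^t)$ is stationary. With $\hat v(t)=2A(e^t)/A(2e^t)$ we have

$$H(x\hat v(t),t)=(2x-x^2)Z(t).\tag{9}$$

The variable $A(1)$ has an exponential moment by Fernique's theorem. The Cameron–Martin formula $\mathbb E\exp(-\frac{\lambda^2}2\int_0^1|B|^2)=(\cosh\lambda)^{-2}$ and Markov's inequality give

$$\mathbb P(A(1)<x)\le4e^{-c/x}.\tag{10}$$

So $A(1)$ has all positive and negative moments.

**Theorem 6.1.**

(i) *For $z>0$, $\ \mathbb P(Z(0)>z)=4\sqrt{z/\pi}\sum_{k\text{ odd}}e^{-k^2z}$. Equivalently, $Z(0)$ has the law of $\pi^2/(8K^2)$.*

(ii) *Let $z_L=\log L+\log\log L+\log c_*$ and $0<x<1$. As $L\to\infty$,*
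$$\Big(\max_{[0,xL]}Z-z_L,\ \max_{[xL,L]}Z-z_L\Big)\Rightarrow\big(\xi+\log x,\ \xi'+\log(1-x)\big).$$

(iii) *For large $L$,*
$$\mathbb P\Big(\big|\max_{[0,L]}Z-\log L\big|>(\log L)^{1/3}\Big)\le Ce^{-(\log L)^{1/3}/2}.$$

We need two lemmas. The first gives the mean area of an excursion set of $H$, and the second gives the shape of a high peak.

**Lemma 6.2.** *For $z>0$,*

$$\int_0^\infty\mathbb P(H(v,0)>z)\frac{dv}v=4\sum_{k\text{ odd}}\frac{e^{-k^2z}}k.\tag{11}$$

*For $z\ge4$ and $v>0$, $\ \mathbb P(H(v,0)>z-1)\le Cz^2e^{-z-v}$.*

**Lemma 6.3.** *There are events $\Omega_z$ with $\mathbb P(\Omega_z^c)=O(z^{-2}e^{-z})$, and numbers $\eta_z\to0$ as $z\to\infty$, with the following property. On $\Omega_z$, if $|t_0|\le z^4$ and $Z(t_0)>z$, then:*

(a) *$Z(t_0+\cdot)/z$ is within $\eta_z$, in $C^2[-1,1]$, of $\varrho(t)=\Gamma(1+e^t)^2/\Gamma(2e^t)$;*

(b) *every $t$ with $|t|\le z^4$ and $Z(t)>z$ satisfies $|t-t_0|\le\eta_z$.*

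*Proof of Theorem 6.1.* **The marginal law.** For $p>0$, compute $\int_0^\infty\mathbb EH(v,0)_+^p\,dv/v$ from (9) and from (11). This gives

$$\frac{\sqrt\pi\,\Gamma(p)}{\Gamma(p+\frac12)}\,\mathbb EZ(0)^p=4\Gamma(p+1)\sum_{k\text{ odd}}k^{-2p-1}.$$

Hence the two sides of the formula in (i) have the same Mellin transform, which proves (i).

**Short intervals.** We claim that if $z\to\infty$ and $z\le m\le2z^3$, then

$$\mathbb P\big(\max_{[0,m]}Z>z\big)\sim c_*mze^{-z}.\tag{12}$$

For $y\in[z-1,z+1]$, formula (9) gives

$$\mathcal A_y(t):=\int_0^\infty\mathbf 1_{\{H(v,t)>y\}}\frac{dv}v=2\operatorname{artanh}\sqrt{(1-y/Z(t))_+}\,.$$

This is bounded when $Z(t)\le2y$, and is at most $\log(4Z(t)/y)$ otherwise. So (11), part (i) and Lemma 6.3 give

$$\mathbb E[\mathcal A_y(t);\Omega_{z-1}]\sim4e^{-y}.$$

We have $\varrho(0)=1$, $\varrho'(0)=0$ and $\varrho''(0)=-2\psi'(2)$. Suppose that $\Omega_{z-1}$ occurs and that $Z$ exceeds $z-1$ somewhere in $[-1,m+1]$. By Lemma 6.3, the set where it does so in $[-2,m+2]$ is a single interval of length $o(1)$. On that interval $Z\sim z$ and $Z''\sim-2\psi'(2)z$. If $\hat Z$ is the height of this peak, the integral of $\mathcal A_y$ over it equals

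$$(1+o(1))\frac2{\sqrt z}\int\sqrt{(\hat Z-y-\psi'(2)zt^2)_+}\,dt=\frac{4+o(1)}{c_*z}(\hat Z-y)_+.$$

All these $o(1)$ terms have deterministic bounds. Consequently, on $\Omega_{z-1}$,

$$(1-o(1))\int_1^{m-1}\mathcal A_y\le\frac4{c_*z}\big(\max_{[0,m]}Z-y\big)_+\le(1+o(1))\int_{-1}^{m+1}\mathcal A_y.$$

Taking expectations, we obtain

$$\int_y^\infty\mathbb P\big(\max_{[0,m]}Z>x,\ \Omega_{z-1}\big)dx\sim c_*mze^{-y}.$$

The integrand is monotone in $x$. Subtract these relations at $y=z$ and $y=z\pm\epsilon$, and then let $\epsilon\downarrow0$. Since $\mathbb P(\Omega_{z-1}^c)$ is negligible, (12) follows.

**Long intervals.** Let $2z^3\le L\le e^{2z}$ and $r=z^2$. Divide $[0,L]$ into blocks of length $z^3$ separated by gaps of length $2r$, with a remainder shorter than $2z^3$. On a block $[t',t'']$ put $x'=e^{-t''-r}$ and $x''=e^{-t'+r}$. Define $\tilde A$ and $\tilde Z$ there by (8), with $B_x$ replaced by

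$$\tilde B_x=B_{(x\wedge x'')\vee x'}-B_{x'}.$$

Different blocks use disjoint increments of $B$. By scaling, the block maxima of $\tilde Z$ are therefore independent and identically distributed.

For $e^{t'}\le g\le4e^{t''}$,

$$\mathbb E\,g^2\int_0^\infty e^{-gx}|B_x-\tilde B_x|^2dx\le4gx'+4e^{-gx''}\le Ce^{-r}.$$

Apply Markov's inequality to this quantity and to $A^{\pm4}$ at $O(L)$ dyadic points, and use (3). Outside an event of probability $O(e^{-2z})$, we get

$$ce^{-z}\le A\le Ce^z,\qquad|\sqrt A-\sqrt{\tilde A}|\le e^{-r/4}$$

throughout all these ranges. Then $|Z-\tilde Z|\le1/z$ on all blocks.

Thus the block maxima of $\tilde Z$ also satisfy (12). By (12) again, $Z$ exceeds $z$ on a gap or on the remainder with probability $O((L+z^4)e^{-z})$. Taking $z=z_L+O(1)$ and multiplying the block probabilities proves (ii). We also obtain

$$\mathbb P\big(\max_{[0,L]}Z>z\big)\le CLze^{-z},\qquad\mathbb P\big(\max_{[0,L]}Z\le z\big)\le e^{-cLze^{-z}}+Ce^{-2z}.$$

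The choices $z=\log L\pm(\log L)^{1/3}$ prove (iii). ∎

To connect $Z$ with the data we use three classical facts.

- The time of the maximum of Brownian motion on $[0,T]$ has the arcsine law. Given that time, the two pieces of the path, viewed downwards from the maximum, are independent Brownian meanders [8].
- The meander of length $s$ has density $\sqrt{\pi s/2}/R_s$ with respect to the three-dimensional Bessel process $R$ started at $0$ [12].
- The total occupation density of this Bessel process, as a function of the level, is a squared Bessel process of dimension two started at $0$ [20].

Let $\mathbb Q$ be a probability under which $\rho$ has the arcsine law on $[0,T]$ and $(\mathbf W_s,s\in\mathbb R)$ is an independent two-sided Brownian motion in $\mathbb R^3$. Put $R=|\mathbf W|$ and $Y_t=Y_0+R_{-\rho}-R_{t-\rho}$, so that $M-Y_t=R_{t-\rho}$.

By the first two facts, $Y$ is a Brownian motion on $[0,T]$ under the measure $\mathbb W$ with density

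$$\frac{d\mathbb W}{d\mathbb Q}=\frac{\pi\sqrt{\rho(T-\rho)}}{2R_{-\rho}R_{T-\rho}}.$$

This density has second moment $\pi^2/4$. Hence, for every functional $\Psi$,

$$\mathbb E_{\mathbb W}|\Psi|\le\tfrac\pi2\,(\mathbb E_{\mathbb Q}\Psi^2)^{1/2}.\tag{13}$$

By the third fact, the occupation density $(Q_x)$ of the two-sided process $R$ has the law of $(|B_x|^2)$. We therefore realize $A$ and $Z$ on this space through

$$A(g)=g^2\int_{\mathbb R}e^{-gR_s}ds=g^2\int_0^\infty e^{-gx}Q_x\,dx.$$

Put $\varepsilon=\varepsilon(g)=\max(1/g,g\sqrt\delta)$ and $\mathcal M_N=[N,\delta^{-1/2}/N]$. For $\delta=0$ this range is $[N,\infty)$. In the next two lemmas, the constants are uniform in $\delta\le1$ and in $T$ ranging over a compact subset of $(0,\infty)$.

**Lemma 6.4.** *Let $N$ be large enough. Outside an event of $\mathbb Q$-probability at most $CN^{-1/4}$, every $g\in\mathcal M_N$ satisfies*

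$$0<u\le\varepsilon^{-1/20},\qquad|u^2/2-Z(\log g)|\le\varepsilon^{1/8},\qquad q\le\varepsilon^{1/2},\qquad J(2g)\ge g^{-3}.$$

**Lemma 6.5.** *Let $\delta>0$. Let $\mathcal I$ be either $[G,2G]$ with $1\le G\le\delta^{-1/2}$, or $[\delta^{-1/2},\infty)$. Then $\mathbb E_{\mathbb Q}\sup_{\mathcal I}|u|^p\le C_p$ for every $p\ge1$.*

### 6.1 *Fixed maximal observational time case*

By Girsanov's theorem, the true law can be realized on the space above with $\mathbb P\ll\mathbb Q$. By (6), whenever the conclusions of Lemma 6.4 hold,

$$|\Lambda(g)-Z(\log g)|\le C(1+\zeta^2)\,\varepsilon(g)^{1/8},\qquad g\in\mathcal M_N.\tag{14}$$

Limit laws pass from $\mathbb Q$ to $\mathbb P$ by Rényi's mixing argument [19], as follows. By (3) and the Borel–Cantelli lemma, almost surely $1/g\le A(g)\le g$ for large $g$. Truncating $Q$ to $[0,\eta]$ changes $A(g)$ by at most $g^2e^{-(g-1)\eta}A(1)$. It therefore changes $Z(t)$ by $o(1)$ almost surely as $t\to\infty$.

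In computing limit laws we may thus replace $d\mathbb P/d\mathbb Q$ by its conditional expectation given $(Q_x,x\le\eta)$. As $\eta\downarrow0$, this tends to $1$ in $L^1(\mathbb Q)$, by Blumenthal's law and reverse martingale convergence. So under $\mathbb P$, the variable $Z(t)$ converges to the law in Theorem 6.1(i). Likewise, Theorem 6.1(ii) holds under $\mathbb P$ for $Z(t_L+\cdot)$ whenever $t_L\to\infty$.

Finally, in the limit in Theorem 6.1(ii), the first coordinate is the larger one and is at most $y$ with probability $x\exp(-e^{-y})$. Hence any maximizer $\hat t$ of $Z$ on $[t_L,t_L+L]$ satisfies

$$\big(Z(\hat t)-z_L,\ (\hat t-t_L)/L\big)\Rightarrow(\xi,U)\quad\text{under }\mathbb P.\tag{15}$$

The same holds for any process that differs from $Z$ on this interval by $o_{\mathbb P}(1)$ uniformly.

*Proof of Theorem 4.1.* With $\delta=0$ and $N\to\infty$, (14) shows that $\Lambda(g)-Z(\log g)\to0$ almost surely. This proves (ii).

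Theorem 6.1(iii) along $L=2^k$, together with monotonicity in $L$, gives $\max_{[0,L]}Z/\log L\to1$ almost surely. Since $\Lambda$ is bounded on bounded intervals, (i) follows.

For (iii), apply (15) with $t_L+L=\log(\bar\gamma\sqrt\sigma)$. Let $t_L\to\infty$ so slowly that $t_L=o(L)$ and the supremum of $\Lambda$ over $g\le e^{t_L}$ is $o_{\mathbb P}(\log L)$. ∎

*Proof of Theorem 4.2.* We first show that, for each fixed $N$,

$$\sup_{g\notin\mathcal M_N}\Lambda(g)=O_{\mathbb P}(1).\tag{16}$$

For $0\le g\le N$, use the regressor $f_g$. The sums $\sum D_i$, $\sum f_g(Y_i)D_i$, $\delta\sum f_g(Y_i)$ and $\delta\sum f_g^2(Y_i)$ converge in probability to the corresponding integrals, uniformly in $g$. This follows from (4), Itô's isometry and (2), after stopping $Y$ on leaving a bounded interval. The limiting empirical variance of $f_g(Y)$ is continuous and positive on $[0,N]$. So the supremum over this range is $O_{\mathbb P}(1)$. We also get $\zeta\to(Y_T-Y_0)/\sqrt T$.

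For $g\ge\delta^{-1/2}/N$, Lemma 6.5 gives $\sup|u|=O_{\mathbb P}(1)$. On this range, for large $n$, monotonicity and Lemma 6.4 give $q\le q(\delta^{-1/4})=o_{\mathbb P}(1)$. Now (6) proves (16).

Choose $N=N_n\to\infty$ so slowly that $\log N=o(\log n)$ and the supremum in (16) is $o_{\mathbb P}(\log\log n)$. The logarithmic length of $\mathcal M_N$ is $L\sim\frac12\log n$, so

$$z_L=\log\log n+\log\log\log n+\log(c_*/2)+o(1).$$

By (14) and (15), with probability tending to one the maximum of $\Lambda$ over the compact set $\mathcal M_N$ is positive and exceeds the supremum elsewhere. This proves existence and the joint limit.

At a maximizer $\hat g$, formula (7) and Lemma 6.4 give $\hat a=\zeta/\sqrt T+o_{\mathbb P}(1)$. They also give $c\le\hat be^{\hat gM}\le\hat g^2$ with probability tending to one, so $-\hat g^{-1}\log\hat b\to M$. These are the last two assertions. ∎

### 6.2 *Ergodic case*

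Put $F(y)=a_0y-b_0e^{g_0y}/g_0$ and $V=e^{-F}$. The stationary law $\pi_0$ of $Y$ has density proportional to $e^{2F}$. Integration by parts gives $\pi_0(\mu)=0$ and $\pi_0(\mu^2)=a_0g_0/2=2\kappa$.

**Lemma 6.6.** *We have $\sup_t\mathbb EV(Y_t)<\infty$. Given the past at time $t$, the law of $(Y_{t+s}-Y_t,\ s\le3)$ is at most $CV(Y_t)$ times Wiener measure.*

**Lemma 6.7.** *Let $T\to\infty$ and $\delta\to0$, and fix $G>g_0$.*

(a) *We have $\zeta=o_{\mathbb P}(\sqrt T)$. For bounded smooth $f$ with bounded derivative, $n^{-1}\sum f(Y_i)\to\pi_0(f)$ in probability.*

(b) *With probability tending to one, $\ell_{n,T}$ attains its maximum over $\{\vartheta\in\Theta:g\le G\}$. The maximizers tend to $\vartheta_0$ in probability, and $\sup_{g\le G}\Lambda=\kappa T+o_{\mathbb P}(T)$.*

(c) *If $T^2\delta\to0$, then $(\sup_{g\le G}\Lambda-\kappa T)/(s_0\sqrt T)\Rightarrow N(0,1)$.*

*Proof of Theorem 4.4.* Cut $[0,T]$ at sampling times into blocks with lengths in $[1,3]$. Let $M_j$ and $u_j(g)$ be the quantities $M$ and $u(g)$ computed from block $j$ alone. Let $p_j(g)$ be that block's share of $\sum w_i^2$. The definitions and the Cauchy–Schwarz inequality give

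$$u=\sum_j\sqrt{p_j}\,u_j,\qquad q\le\sqrt{3/T}\sum_j\sqrt{p_j}.\tag{17}$$

Each $u_j$ depends only on the increments in its block. So Lemma 6.6 and (13) transfer our estimates under $\mathbb Q$ to every block. Put $\mathcal M=\mathcal M_N$ with $N=T^{16}$. This range may be empty.

**Large exponents outside $\mathcal M$.** The set $[1,\infty)\setminus\mathcal M$ is covered by $O(\log T)$ intervals $\mathcal I$ of the kind in Lemma 6.5. For each of them, the variables $\sup_{\mathcal I}u_j^4$ have bounded second moments. Their conditional means at the start of block $j$ are at most $CV_j$, where $V_j$ is the value of $V(Y)$ at that time.

By Chebyshev's inequality for martingale differences, their sum exceeds $C\sum V_j+T$ with probability $O(1/T)$. A union bound and $\sum V_j=O_{\mathbb P}(T)$ give

$$\Xi:=\sup_{g\ge1,\ g\notin\mathcal M}\frac1T\sum_ju_j^4=O_{\mathbb P}(1).$$

Fix a small $\eta>0$. By Lemma 6.6 we can choose a level $y$ such that $\mathcal J=\{j:M_j>y\}$ has at most $\eta T$ elements with probability at least $1-\eta$. By Lemma 6.7(a), with probability tending to one, at least a fixed fraction $c(y)>0$ of the $Y_i$ exceed $y+1$. Then

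$$\sum_{j\notin\mathcal J}p_j\le e^{-2g}/c(y)\le\eta\qquad\text{for }g\ge G=G(\eta).$$

Split the sums in (17) according to $\mathcal J$ and apply Hölder's inequality. For $g\ge G$ outside $\mathcal M$, this gives

$$|u|\le(\eta^{1/4}+\eta^{1/2})\,\Xi^{1/4}\sqrt T,\qquad q\le2\sqrt{3\eta}.$$

The variable $\Xi$ does not depend on $\eta$. So (6) and Lemma 6.7(a) imply

$$\lim_{G\to\infty}\limsup_{n,T}\ \mathbb P\Big(\sup_{g\ge G,\ g\notin\mathcal M}\Lambda>\kappa T/2\Big)=0.\tag{18}$$

**Exponents in $\mathcal M$.** Put $\lambda=\max(\log\log n,\kappa T/2)$. The logarithmic length $L$ of $\mathcal M$ is at most $e^\lambda$. If $\lambda=\log\log n$, then $\log L=\lambda+O(1)$.

Apply Lemma 6.4 and Theorem 6.1(iii) to every block. The total exceptional probability is at most $CT(N^{-1/8}+e^{-c\lambda^{1/3}})=o(1)$. Outside this event, all blocks satisfy the conclusions of Lemma 6.4, and

$$\max_{\mathcal M}u_j^2/2\le\lambda+2\lambda^{1/3}.$$

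If $\lambda=\log\log n$, each of these maxima is also at least $\lambda-2\lambda^{1/3}$.

Given the past at the start of block $k$, the variable $M_k$ has density at most $CV_k$, by Lemma 6.6. So with probability $1-O(1/T)$, all the $M_j$ differ by at least $T^{-3}$. Let $j^*$ be the block with the largest one. The lower bound on $J(2g)$ for that block gives

$$p_j\le3g^3e^{-2g/T^3},\qquad j\ne j^*.$$

Hence $\sum_{j\ne j^*}\sqrt{p_j}\le1/T$ on $\mathcal M$ for large $T$. By (17), $u=u_{j^*}+O(\sqrt\lambda/T)$ and $q=O(T^{-1/2})$ uniformly on $\mathcal M$. In particular $q\zeta=o_{\mathbb P}(1)$. Thus (6) gives

$$\max_{\mathcal M}\Lambda\le\lambda+O(\lambda/T)+o_{\mathbb P}(\sqrt\lambda),\quad\text{with equality if }\lambda=\log\log n.\tag{19}$$

**Comparison.** By (18) and Lemma 6.7(b), up to an arbitrarily small probability the global maximum is attained either in $(0,G]$ or in $\mathcal M$. In the first case the AMLE is near $\vartheta_0$. In the second, its exponent tends to infinity. Together with (19), this proves (i).

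For (ii), pass to a subsequence on which $(\log\log n)/T$ has a limit in $[0,\infty]$. If the limit is below $\kappa$, the first case prevails and $p_{n,T}\to1$. If it is above $\kappa$, the second prevails and $p_{n,T}\to0$.

If the limit equals $\kappa$, then $T^2\delta\to0$, and (19) gives $\max_{\mathcal M}\Lambda=\log\log n+o_{\mathbb P}(\sqrt T)$. By Lemma 6.7(c), the maximum over $(0,G]$ is the larger one with probability $p_{n,T}+o(1)$, and the smaller one with probability $1-p_{n,T}+o(1)$. ∎

## APPENDIX

*Proof of Lemma 6.2.* Let $0<\tau<1$, $\theta=\tau^2$ and $\eta=(1-\tau)/2$. Let $\mathsf M(y)$ and $\mathsf U(y)$ be Kummer's functions with parameters $(\eta,1)$. They solve $yf''+(1-y)f'=\eta f$. With $y=2\tau ve^{-x}$, the function $\phi(x)=e^{-y/2}\mathsf M(y)$ is positive and satisfies

$$\phi''=-\theta(ve^{-x}-v^2e^{-2x})\phi,\qquad\phi(\infty)=1.$$

Put $f=\phi'/\phi$, which is $O(e^{-x})$. Itô's formula gives

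$$\exp\Big(\int_0^\infty fB\cdot dB-\frac12\int_0^\infty f^2|B|^2dx\Big)=\phi(0)^2e^{\theta H(v,0)}.$$

The left side has mean one, because $\int f^2|B|^2$ is also almost surely finite when $B$ has the linear drift $fB$. Hence

$$\mathbb Ee^{\theta H(v,0)}=e^y\,\mathsf M(y)^{-2},\qquad y=2\tau v.\tag{20}$$

The power series of $\mathsf M$ gives $\mathsf M(y)\ge\eta(e^y-1)/y$. Taking $\tau=1-1/z$ in Markov's inequality proves the second assertion of the lemma.

For the first we use the classical relations

$$(\mathsf U/\mathsf M)'=-\frac{e^y}{\Gamma(\eta)\,y\,\mathsf M^2},\qquad(\mathsf U/\mathsf M)(\infty)=0,$$

$$\Gamma(\eta)\mathsf U(y)=-\log y-\psi(\eta)+2\psi(1)+o(1)\quad(y\downarrow0).$$

With (20), they give, as $\epsilon\downarrow0$,

$$\int_\epsilon^\infty\mathbb Ee^{\theta H(v,0)}\frac{dv}v=\chi(\theta)-\log(2\epsilon)+2\psi(1)+o(1),\qquad\chi(\theta)=-\log\tau-\psi\Big(\frac{1-\tau}2\Big).$$

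Let $\nu(dz)=\int_0^\infty\mathbb P(H(v,0)\in dz)\,dv/v$. For $\theta,\theta'\in(0,1)$ we obtain

$$\int(e^{\theta z}-e^{\theta'z})\,\nu(dz)=\chi(\theta)-\chi(\theta').$$

This integral converges absolutely, since $\mathbb E|e^{\theta H}-e^{\theta'H}|=O(v)$ as $v\downarrow0$. We may differentiate it, because $|z|e^{\theta z}\le C|e^{\theta_1z}-e^{\theta_2z}|$ for $\theta_1<\theta<\theta_2$. Thus

$$\int ze^{\theta z}\nu(dz)=-\frac1{2\theta}+\sum_{k\text{ odd}}\frac1{\tau(k-\tau)^2}=\sum_{k\text{ odd}}\frac{4k}{(k^2-\theta)^2}+\sum_{k\text{ odd}}\frac1{\sqrt\theta(k+\sqrt\theta)^2}-\frac1{2\theta}.$$

The last sum and $1/(2\theta)$ are completely monotone in $\theta>0$. By Bernstein's theorem they are transforms of measures on $(-\infty,0]$. The first sum on the right is the transform of the density $4z\sum_{k\text{ odd}}ke^{-k^2z}$ on $(0,\infty)$. By uniqueness of two-sided Laplace transforms, $\nu$ has density $4\sum_{k\text{ odd}}ke^{-k^2z}$ on $(0,\infty)$. This is (11). ∎

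*Proof of Lemma 6.3.* We build $\Omega_z$ from three conditions.

First, Borell's inequality [6] states that if a set of paths has Wiener measure at least $1/2$, then its sum with the Cameron–Martin ball of radius $r$ has inner measure at least $\Phi(r)$. Combine it with the laws of the iterated logarithm at $0$ and $\infty$. With probability at least $1-e^{-z-\sqrt z}$, we can write

$$B=\sqrt{2z}\,h+E,\qquad h(0)=0,\qquad\int_0^\infty|h'|^2\le1+z^{-1/2},\qquad|E_x|\le C\sqrt{x\log(2+|\log x|)}.$$

The scaling $f\mapsto\sqrt gf(\cdot/g)$ preserves $\int|h'|^2$. For $|\log g|\le z^4+2$, the rescaled $E$ is at most $C(1+x)\sqrt{\log z}$. In particular, $A(g)\le Cz$ for these $g$.

Second, we require $A(g)\ge z^{-2}$ for these $g$. By (3) and (10), this fails with probability $O(z^4e^{-cz^2})$. The two conditions give $\hat v(t)\le z^4$ for $|t|\le z^4$ and large $z$.

Third, we require $H\le z-1$ on a grid of mesh $z^{-10}$ in the rectangle $[\log^2z,z^4]\times[-z^4,z^4]$. By Lemma 6.2, this fails with probability $O(z^Ce^{-z-\log^2z})$. Since $|gA'(g)|\le2A(g)+CA(g/2)$, the gradient of $H$ is $O(z^9)$ on the rectangle. So $H\le z$ throughout it.

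Now let $Z(t_0)>z$, and rescale so that $t_0=0$. Then $v:=\hat v(0)\le\log^2z$, and also $v=4Z(0)/A(1)\ge c$. We write $O^*$ for bounds that hold up to a fixed power of $\log z$. On the whole line put

$$w(x)=ve^{-x},\qquad\phi=e^{-w},\qquad r=h'-wh,$$

where $h$ is extended by zero to $x<0$. We have

$$|B_x|^2=2z|h(x)|^2+O^*\big(\sqrt z(1+x)^2\big).$$

So the inequality $H(v,0)>z$ implies $\int(w-w^2)|h|^2\ge1-O^*(z^{-1/2})$. Integration by parts gives

$$\|r\|_2^2=\int|h'|^2-\int(w-w^2)|h|^2.$$

Hence $\|r\|_2=O^*(z^{-1/4})$ and $\|h'\|_2\to1$.

Let $s=\log v$. Write $h=\mathbf c\,\phi+k$, where the vector $\mathbf c$ is chosen so that $k(s)=0$. Since $\phi'=w\phi$, we have $k'-wk=r$. To the left of $s$ we have $w\ge1$, so

$$\int_{-\infty}^s|r|^2=\int_{-\infty}^s\big(|k'|^2+(w^2-w)|k|^2\big)\ge\int_{-\infty}^s|k'|^2.$$

To the right of $s$ we have $k(x)=\phi(x)\int_s^xr/\phi$. So $|k(x)|\le e\|r\|_2\sqrt{x-s}$ there, and $k'=r+wk$ has norm at most $C\|r\|_2$. Altogether,

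$$\|k'\|_2=O^*(z^{-1/4}),\qquad|k(x)|\le\|k'\|_2\,|x-s|^{1/2}.\tag{21}$$

Since $\|\phi'\|_2^2=1/4$, we get $|\mathbf c|^2\to4$. Since $|\mathbf c|e^{-v}=|k(0)|\to0$, we also get $v\to\infty$.

By (21), uniformly for $g\in[1/3,6]$ and together with two derivatives in $g$,

$$\frac{v^gA(g)}z=8g^2\int_0^vw^{g-1}e^{-2w}dw+o(1)=8g^22^{-g}\Gamma(g)+o(1).$$

The powers of $v$ cancel in $A(g)^2/(2A(2g))$. This gives (a).

Let $\Upsilon$ be a random variable with density $4e^{-2x}\exp(-2e^{-x})$ on $\mathbb R$. Undo the rescaling. By (21), the measure $|h'|^2dx$ is within $o(1)$, in total variation, of the law of $e^{-t_0}(\log\hat v(t_0)+\Upsilon)$. The same $h$ serves for every other $t$ with $|t|\le z^4$ and $Z(t)>z$. So the law of $\Upsilon$ is within $o(1)$ of a translate of the law of $e^{t_0-t}\Upsilon$. Convergence of types forces $t-t_0\to0$. All the bounds used are deterministic, so (b) follows. ∎

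*Proof of Lemma 6.4.* Let $G\ge1$ and $h=G^2\delta\le1$. Put

$$\mathcal E(G)=\sup_{G\le g\le4G}\big(|g^2J(g)-A(g)|+|2gS(g)-A(g)|\big).$$

We first prove that

$$\mathbb E_{\mathbb Q}\,\mathcal E(G)\le C(G^{-1/2}+\sqrt h).\tag{22}$$

Condition on $\rho$, and replace $\mathbf W_s$ by $G\mathbf W_{s/G^2}$, keeping the notation. The observation interval becomes $I=[-G^2\rho,G^2(T-\rho)]$. For $g=\tau G$ with $1\le\tau\le4$, we have $A(g)=\tau^2\int_{\mathbb R}e^{-\tau R_s}ds$. The Gaussian density gives

$$\mathbb Ee^{-R_s}\le C(1+|s|)^{-3/2},\qquad\mathbb E(e^{-R_s}/R_s)\le C\min(|s|^{-1/2},|s|^{-3/2}).\tag{23}$$

So $\int_{I^c}e^{-R}$, and the values of $e^{-R}$ at the ends of $I$, have conditional mean at most $CG^{-1/2}(\rho^{-1/4}+(T-\rho)^{-1/4})$. This is integrable in $\rho$. With (5), it proves (22) for $\delta=0$.

For $\delta>0$, the sampling intervals become intervals $I_i=[s_i,s_{i+1}]$ of length $h$, and $w_i=e^{-\tau R_{s_i}}$. Let $s_i^*$ be the point of $I_i$ nearest to $0$. Put $R_i^*=R_{s_i^*}$ and

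$$\omega_i=\sup_{I_i}|\mathbf W-\mathbf W_{s_i^*}|,\qquad x_i=(1+\omega_i/\sqrt h)^3e^{(1+2\sqrt\sigma)\omega_i},\qquad\Sigma=h\sum x_ie^{-R_i^*}.$$

Each $x_i$ is independent of $R_i^*$ and has uniformly bounded moments of every order. So (23) gives $\mathbb E\Sigma\le C$.

By the mean value theorem, both $h\sum w_i$ and $h\sum e^{-\tau R_i^*}$ are within $C\sqrt h\,\Sigma$ of $\int_Ie^{-\tau R}$. This handles $g^2J(g)=\tau^2h\sum w_i$.

By (4), we have $\sum w_i|GD_i+\Delta_iR|\le C\Sigma/G$. Expanding each increment of $e^{-\tau R}$ to second order then gives

$$2gS(g)=\tau^2\sum e^{-\tau R_i^*}(\Delta_iR)^2-2e^{-\tau R_{s_n}}+2e^{-\tau R_{s_0}}+O\big((\sqrt h+G^{-1})\Sigma\big).\tag{24}$$

It remains to replace $(\Delta_iR)^2$ by $h$ in (24). At most three intervals have $|s_i^*|<h$, and they contribute $O(h)$ in mean. For the others, let $\mathbf d_i$ be the increment of $\mathbf W$ over $I_i$ in the direction away from time $0$. Let $n_i$ be its component along $\mathbf W_{s_i^*}$. Concavity of the square root gives

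$$0\le|\mathbf W_{s_i^*}+\mathbf d_i|-R_i^*-n_i\le|\mathbf d_i|^2/(2R_i^*).$$

Hence $|(\Delta_iR)^2-n_i^2|\le|\mathbf d_i|^3/R_i^*$. By (23), these errors contribute $O(\sqrt h)$ in mean, uniformly in $\tau$.

On each side of $0$, the variables $n_i^2-h$ are martingale differences with conditional variance $2h^2$. So $\sum e^{-\tau R_i^*}(n_i^2-h)$ and its $\tau$-derivative have second moments at most $Ch^2\sum\mathbb Ee^{-R_i^*}\le Ch$. Inequality (2) completes the proof of (22).

Now take the points $G=2^kN$ in $\mathcal M_N$, and write $\varepsilon=\varepsilon(G)$. By (22), (3) and the moments of $A^{\pm10}$, with probability $1-O(\varepsilon^{1/4})$ we have

$$\mathcal E(G)\le\varepsilon^{1/4},\qquad c\varepsilon^{1/40}\le A\le C\varepsilon^{-1/40}\ \text{ on }[G,4G].$$

The exceptional probabilities sum to $O(N^{-1/4})$.

For $g\in[G,2G]$, the quantities $2gS(g)$, $g^2J(g)$ and $4g^2J(2g)$ then equal $A(g)$, $A(g)$ and $A(2g)$ respectively, up to factors $1+O(\varepsilon^{9/40})$. It follows that

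$$0<u\le C\varepsilon^{-3/80},\qquad|u^2/2-Z(\log g)|\le C\varepsilon^{3/20},\qquad q\le C\varepsilon^{77/80},\qquad J(2g)\ge cg^{-2-1/40}.$$

For large $N$ these imply the lemma. ∎

*Proof of Lemma 6.5.* We keep the rescaled notation of the preceding proof. Put $m_i=\int_{I_i}e^{-R}$ and $y_i=x_ie^{\omega_i}$. Then

$$\Sigma\le\sum m_iy_i,\qquad\sum m_i\le A(G),\qquad\mathbb E\sum m_iy_i^{2p}\le C_p.$$

The last bound follows from $m_i\le he^{\omega_i-R_i^*}$, independence and (23). Hölder's inequality gives $\Sigma^p\le A(G)^{p-1/2}(\sum m_iy_i^{2p})^{1/2}$. So all moments of $\Sigma$ are uniformly bounded. The same holds for $e^{\bar R}$, where $\bar R=\max_{|s|\le1}R_s$.

Let $g\in[G,2G]$. By (24), $|gS(g)|\le C(1+\Sigma)$. At least $c/h$ of the points $s_i$, $i<n$, lie in $[-1,1]$, so $g^2J(2g)\ge ce^{-4\bar R}$. Hence $|u|\le C(1+\Sigma)e^{2\bar R}$.

For the half-line take $G=\delta^{-1/2}$, so that $h=1$. Since $\min_{i<n}R_{s_i}\le\bar R$, for every $\tau\ge1$ we have $w_i/\max_jw_j\le e^{\bar R-R_{s_i}}$. Therefore

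$$|u|\le e^{\bar R}\sum e^{-R_{s_i}}|GD_i|\le Ce^{\bar R}\,\Sigma.\qquad∎$$

*Proof of Lemma 6.6.* The generator of $Y$ maps $V$ to $-\frac12(\mu^2+\mu')V$. The function $\mu^2+\mu'$ tends to $a_0^2>0$ at $-\infty$ and to $+\infty$ at $+\infty$. So this image is at most $C-cV$, and Dynkin's formula with localization gives the first assertion.

By Girsanov's theorem and Itô's formula, the conditional density in the second assertion is

$$\exp\Big(F(Y_{t+3})-F(Y_t)-\frac12\int_t^{t+3}(\mu^2+\mu')(Y_s)\,ds\Big).$$

It is at most $CV(Y_t)$, since $F$ is bounded above and $\mu^2+\mu'$ is bounded below. ∎

*Proof of Lemma 6.7.* Let $f$ be smooth, with $f$ and $f'$ bounded by a polynomial in $|y|$ and $e^y$. Every such polynomial is $O(V)$. So $f(Y_t)$ and $\mu(Y_t)$ have moments of all orders that are bounded in $t$.

For $t\in[t_i,t_{i+1}]$ we have $Y_t-Y_i\le a_0\delta+W_t-W_{t_i}$. By the mean value theorem, $f(Y_t)-f(Y_i)$ and $X_t/X_{t_i}-1$ are therefore $O(\sqrt\delta)$ in every $L^p$. By (4) and Itô's isometry,

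$$\Big\|\sum f(Y_i)D_i-\int_0^Tf(Y)\,dY\Big\|_2+\Big\|\delta\sum f(Y_i)-\int_0^Tf(Y)\,dt\Big\|_2\le CT\sqrt\delta.\tag{25}$$

With the ergodic theorem, this proves (a).

By (2), the bound (25) also holds for the suprema over $f=f_g$ and $f=f_g^2$, $0\le g\le G$. In the same way, $\sup_{g\le G}|\int f_g(Y)dW|=O_{\mathbb P}(\sqrt T)$. The ergodic averages of $f_g$, $f_g^2$ and $f_g\mu$ converge uniformly in $g$, because their $g$-derivatives have integrable envelopes. Hence, uniformly on $[0,G]$ in probability,

$$\Lambda(g)/T\to\kappa\,\operatorname{corr}_{\pi_0}(f_g,f_{g_0})^2,$$

and the two regression coefficients converge to their values under $\pi_0$. The correlation is positive, and it equals one only at $g=g_0$. This proves (b).

Now let $T^2\delta\to0$. By (25), $\zeta\to0$, and near $\vartheta_0$ we may use the continuous criterion at a cost of $o_{\mathbb P}(1)$. Its value at a drift $\tilde\mu$ with parameter $\vartheta$, minus its value at $\mu$, is

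$$\int_0^T(\tilde\mu-\mu)(Y)\,dW-\frac12\int_0^T(\tilde\mu-\mu)^2(Y)\,dt\le|\vartheta-\vartheta_0|\,O_{\mathbb P}(\sqrt T)-cT|\vartheta-\vartheta_0|^2.$$

This holds uniformly on a small neighbourhood of $\vartheta_0$, with probability tending to one. The second term uses the linear independence of $1$, $e^{g_0y}$ and $ye^{g_0y}$. Therefore

$$\sup_{g\le G}\Lambda=\int_0^T\mu(Y)\,dW+\frac12\int_0^T\mu^2(Y)\,dt+O_{\mathbb P}(1).$$

Apply Itô's formula to $F(Y)/2-g_0Y/4$, using $\mu'=g_0(\mu-a_0)$. The right side becomes

$$\kappa T+\int_0^T\Big(\frac{\mu(Y)}2+\frac{g_0}4\Big)dW+O_{\mathbb P}(1).$$

Finally, $\pi_0\big((\mu/2+g_0/4)^2\big)=a_0g_0/8+g_0^2/16=s_0^2$. The martingale central limit theorem gives (c). ∎
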